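\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\bb}{\bar\beta}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How Large Can the Step-Size Be?\\ Sharp Stability and Error Bounds for Implicit Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
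\maketitle

\begin{abstract}
Implicit Q-learning was introduced by Kim and Laber to reduce the dependence of linear Q-learning on its step-size. Their error bound requires a projection, and it is informative only for step-sizes $\beta\lesssim w/\tau$. Here $\tau$ is the mixing time and $w$ is an eigenvalue margin that is at most the reciprocal of the number of features. Under the same assumptions, we determine the stable range and the worst-case error up to absolute constants. Let $\kappa\ge w$ be the same margin measured relative to the feature covariance. Without projection, implicit Q-learning is stable for $\beta\lesssim\sqrt{\kappa}/\tau$, a range that does not involve the dimension or the conditioning of the features. Its worst-case limiting mean-square error in this range has exact order $(\sigma^2/w)(\beta\tau+\beta^2\tau^2/\kappa)$, where $\sigma^2$ is the noise at the solution. The range is sharp: on a four-state problem, the method diverges almost surely for every $\beta\gtrsim\sqrt\kappa/\tau$. Finally, we give a decreasing schedule that accepts any initial step-size, uses no problem constant, and attains the minimax rate $\tau\sigma^2/(w^2T)$ up to a factor $\log^2(2/w)$.
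\end{abstract}

\section{Introduction}
Q-learning \citep{watkins} estimates optimal action values from a single trajectory of a behavioral policy. With linear function approximation it can diverge \citep{baird}, and the standard condition that restores convergence is a covariance inequality due to Melo, Meyn and Ribeiro \citep{melo}. This condition concerns the averaged dynamics, so it does not say how large a step-size the actual recursion can tolerate. Kim and Laber \citep{kimlaber} proposed an implicit form of Q-learning and proved a mean-square bound for its projected version at every constant step-size. For all but small step-sizes, however, that bound is larger than the squared diameter of the projection ball. We ask which step-sizes are stable when the projection is removed, what error they produce, and whether the best rate can be reached without knowing the stable range.

\subsection{Related Works}
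In this discussion, $\tau$ is the mixing time, $\tau_\beta=\mathcal O(\tau\log(1/\beta))$ is the time needed to mix to accuracy $\beta$, and $w$ is the eigenvalue margin in the condition of \citep{melo}.

\paragraph{Convergence Analysis.}
The closest projection-free result is that of Chen et al.\ \citep{chen}. Under a stronger form of the covariance condition, they require $\beta\tau_\beta\lesssim w$ and obtain a limiting error of order $\beta\tau_\beta(1+\|\ts\|)^2/w$. Logarithms of this kind can be removed by the Poisson equation \citep{bmp,haque}, and we use that tool as well. Lee and Lim \citep{leelim} obtain finite-time bounds under a joint spectral radius condition. We know of no earlier result that identifies the stable range of linear Q-learning on a Markov trajectory.

For on-policy temporal difference (TD) learning, step-sizes that do not involve the smallest covariance eigenvalue are available with independent samples or projection \citep{bhandari}, with data dropping \citep{samsonov}, and, in work of Lee and Orabona \citep{leeorabona}, for the plain recursion with square-summable step-sizes. Li et al.\ \citep{li} give a parameter-free regularized TD method whose Markovian bound contains powers of $\log T$ and a factor exponential in the mixing constants. These results use on-policy structure that Q-learning lacks. It is also known that Markov noise creates a bias of order $\beta$ \citep{huo} and can cost a factor $\tau$ in minimax risk \citep{nagaraj}.

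\paragraph{Implicit Updates.}
Implicit recursions were analyzed for stochastic gradient descent in \citep{toulis} and for TD learning in \citep{ktl}. For projected implicit Q-learning, Theorem~4.3 of \citep{kimlaber} states that
\begin{equation}\label{eq:KL}
\E\|\theta_t-\ts\|^2\le\Big(1-\frac{\beta w}{1+\beta}\Big)^{t}\|\theta_0-\ts\|^2+\mathcal O(\tau_\beta\beta+\tau_\beta\beta^2),
\end{equation}
with a constant that grows quadratically in the projection radius. Their Theorem~4.4 treats polynomially decreasing step-sizes. These are the results that we improve.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A larger stable range without projection.} Theorem~\ref{thm:const} holds for $\beta\le\sqrt\kappa/(100\tau)$, where $\kappa\ge w$ is a relative margin. This enlarges the range $\beta\lesssim w/\tau_\beta$ by at least the order $\sqrt\kappa/w$, which is at least the square root of the number of features.
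\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that the stable range, the contraction rate and both terms of the limiting error are optimal up to absolute constants. In particular, the implicit update does not make large constant step-sizes stable.
\item \textbf{Arbitrary initial step-sizes.} Theorem~\ref{thm:poly} removes the projection and the logarithm from the bound for polynomial decay. Theorem~\ref{thm:free} gives a $1/T$ rate, uniformly over large initial step-sizes, with no knowledge of $w,\kappa,\tau$ or $\sigma$.
\end{itemize}

\section{Background}
\paragraph{Markov Decision Processes.}
We work with a measurable state space $\cS$, a finite action space $\A$, a reward function $R:\cS\times\A\to[0,b]$ and a discount factor $\gamma\in(0,1)$. A fixed behavioral policy $\pi$ generates $S_0,A_0,S_1,A_1,\dots$ from an arbitrary initial law. We write $P$ for the transition kernel of $(S_t)$, $\mu$ for its stationary law, and $\E^\mu$ for expectation when $S_0\sim\mu$. The history up to $S_t$, excluding $A_t$, is $\cF_t$.

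\paragraph{Linear Function Approximation.}
The feature map $\phi:\cS\times\A\to\R^M$ satisfies $\|\phi\|\le1$ in the Euclidean norm. Let $\phi_t=\phi(S_t,A_t)$ and $V_\theta(s)=\max_a\phi(s,a)^\top\theta$. Let $A^\theta_s$ be a maximizing action, with ties broken in a fixed order. Define
\[
\Sigma=\E^\mu(\phi_0\phi_0^\top),\qquad
\Sigma^*(\theta)=\E^\mu\{\phi(S_0,A^\theta_{S_0})\phi(S_0,A^\theta_{S_0})^\top\},\qquad
\|\Delta\|_\Sigma^2=\Delta^\top\Sigma\Delta .
\]

\paragraph{Implicit Q-learning.}
The TD error is $\delta_t(\theta)=R(S_t,A_t)+\gamma V_\theta(S_{t+1})-\phi_t^\top\theta$. The algorithm of \citep{kimlaber} is
\begin{equation}\label{eq:alg}
\theta_{t+1}=\Pi_r\{\theta_t+\tilde\beta_t\,\delta_t(\theta_t)\phi_t\},\qquad
\tilde\beta_t=\frac{\beta_t}{1+\beta_t\|\phi_t\|^2}.
\end{equation}
Standard Q-learning takes $\tilde\beta_t=\beta_t$, and all our upper bounds hold for both choices. The target $\ts$ is the root of $\bar f(\theta)=\E^\mu\{\delta_0(\theta)\phi_0\}$. It exists and is unique under our assumptions (Lemma~\ref{lem:gap}).

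\paragraph{Projection.}
The map $\Pi_r$ is the projection onto the centered ball of radius $r$. Throughout, $\theta_0$ is deterministic and $\max(\|\theta_0\|,\|\ts\|)\le r\le\infty$. The value $r=\infty$ gives the unprojected algorithm.

\section{Energy Balance of the Implicit Update}
Write $\Delta_t=\theta_t-\ts$ and split the TD error as $\delta_t(\theta_t)=\xi_t+y_t-x_t$, where
\[
\xi_t=\delta_t(\ts),\qquad x_t=\phi_t^\top\Delta_t,\qquad y_t=\gamma\{V_{\theta_t}(S_{t+1})-V_{\ts}(S_{t+1})\}.
\]
Let $D_t=\|\tilde\beta_t\delta_t(\theta_t)\phi_t\|$ be the length of the step before projection.

\begin{proposition}[Energy balance]\label{prop:energy}
On every sample path,
\begin{align}
\|\Delta_{t+1}\|^2&\le\|\Delta_t\|^2+\beta_t\{2x_t\xi_t+y_t^2-x_t^2-(y_t-x_t)^2\}+2\beta_t|x_t|D_t+D_t^2,\label{eq:energy}\\
\|\Delta_{t+1}-\Delta_t\|&\le D_t\le\beta_t(\|\xi_t\phi_t\|+|y_t-x_t|).\label{eq:move}
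\end{align}
\end{proposition}

The proposition suggests where the threshold lies. For a frozen parameter, the stationary mean of $y_t^2-x_t^2$ is at most $-\kappa\|\Delta_t\|^2_\Sigma$. The parameter is not frozen, and the analyses in \citep{chen,kimlaber} bound its motion through $\|\theta_t\|$ or $r$. By \eqref{eq:move}, the motion apart from noise is at most $\beta|y_t-x_t|$, and $(y_t-x_t)^2$ enters \eqref{eq:energy} with a negative sign. If Markov dependence costs only $\beta\tau|y_t-x_t|\,\|\Delta_t\|_\Sigma$, the two negative terms absorb it once $\beta\tau\lesssim\sqrt\kappa$.

Keeping the negative square is an off-policy counterpart of the Dirichlet-form decomposition of TD learning \citep{ollivier,liu}. The main difficulty is to bound the cost of dependence in terms of $\|\Delta_t\|_\Sigma$, since the usual Lipschitz bounds for the Poisson equation give $\|\Delta_t\|$. We do this with a pointwise $L^2$ bound on the Poisson solution (Lemma~\ref{lem:poisson}) and a majorant that controls its own Markov error (Lemma~\ref{lem:majorant}). The majorant is built by Rubio de Francia's iteration from the theory of weighted inequalities \citep{rdf}.

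\section{Non-Asymptotic Analysis of Implicit Q-learning}
We use the two assumptions of \citep{kimlaber}, written so that the relevant constants are visible.

\begin{assumption}[Uniform ergodicity]\label{as:mix}
The distances $d_k=\sup_s d_{TV}\{P^k(s,\cdot),\mu\}$ satisfy $1+\sum_{k\ge1}\sqrt{d_k}\le\tau<\infty$.
\end{assumption}

This is equivalent to uniform geometric ergodicity. If $t_{\rm mix}=\min\{k\ge1:d_k\le1/4\}$, the standard bound $d_k\le2^{-\lfloor k/t_{\rm mix}\rfloor}$ shows that $\tau=4t_{\rm mix}$ is admissible.

\begin{assumption}[Covariance margin]\label{as:gap}
There are constants $0<w\le\kappa\le1$ such that, for all $\theta\in\R^M$,
\[
\Sigma-\gamma^2\Sigma^*(\theta)\succeq wI\qquad\text{and}\qquad\Sigma-\gamma^2\Sigma^*(\theta)\succeq\kappa\Sigma .
\]
\end{assumption}

The first inequality is the assumption of \citep{kimlaber}, with $w$ equal to their $w_q$. The second adds no restriction, because $\Sigma\preceq I$ makes $\kappa=w$ admissible. Taking traces gives $w\le1/M$, whereas the best $\kappa$ is invariant under invertible linear changes of the features. For example, one-hot features with $\pi(a|s)\ge\pi_{\min}>\gamma^2$ allow $\kappa\ge1-\gamma^2/\pi_{\min}$ for any number of states.

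Let $\sigma\ge0$ be any number with $\sup_t\E\|\xi_t\phi_t\|^2\le\sigma^2$. For a stationary start we may take $\sigma^2=\E^\mu\|\xi_0\phi_0\|^2$, and $\sigma=b+2\|\ts\|$ is always admissible. Set
\begin{equation}\label{eq:F}
\bb=\frac{\sqrt\kappa}{100\,\tau},\qquad
\nu(\beta)=\sigma^2\Big(12\beta\tau+\frac{1800\,\beta^2\tau^2}{\kappa}\Big),\qquad
F(\beta)=\frac{2\nu(\beta)}{w}.
\end{equation}
We have not optimized the numerical constants.

\subsection{Finite-time Analysis under Constant Step-size}
\begin{theorem}[Upper bounds under constant step-size]\label{thm:const}
Suppose that Assumptions~\ref{as:mix} and~\ref{as:gap} hold and that $\beta_t\equiv\beta\in(0,\bb]$. With or without projection, for all $t\ge0$,
\begin{equation}\label{eq:main}
\E\|\theta_t-\ts\|^2\le2\Big(1-\frac{\beta w}{2}\Big)^t\|\theta_0-\ts\|^2+\frac{\sigma^2}{w}\Big(24\beta\tau+\frac{3600\,\beta^2\tau^2}{\kappa}\Big).
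\end{equation}
The average $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$ satisfies a bound that does not involve $w$:
\begin{equation}\label{eq:avg}
\E\|\bar\theta_T-\ts\|_\Sigma^2\le\frac{16\|\theta_0-\ts\|^2}{\kappa\beta T}+\frac{40\tau\sigma^2}{\kappa T}+\frac{8\nu(\beta)}{\kappa}.
\end{equation}
\end{theorem}

The last term of \eqref{eq:main} is $F(\beta)$. To state the converse, let $\mathfrak M=\mathfrak M(\tau,\kappa,w,\sigma)$ be the class of all instances with a stationary start for which these four constants are admissible. An instance consists of the decision process with its discount factor, the behavioral policy and the features. Let $\mathcal E_t(\beta)$ be the supremum of $\E\|\theta_t-\ts\|^2$ over $\mathfrak M$ and over $\|\theta_0-\ts\|\le1$, for unprojected implicit Q-learning with constant step-size $\beta$.

\begin{theorem}[Lower bounds under constant step-size]\label{thm:lower}
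Let $\tau\ge8$, $0<\kappa\le10^{-6}$, $0<w\le\kappa/25$ and $\sigma\ge0$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for every $\beta\in(0,\bb]$,
\[
cF(\beta)\le\liminf_{t\to\infty}\mathcal E_t(\beta)\le\limsup_{t\to\infty}\mathcal E_t(\beta)\le F(\beta).
\]
Moreover, $\mathcal E_t(\beta)\ge(1-\beta w)^{2t}$ for all $t$.
\item[(b)] The class $\mathfrak M$ contains an instance with four states, two features, zero rewards and $\ts=0$ that has the following property. For every $\beta\ge10^5\sqrt\kappa/\tau$, unprojected implicit Q-learning started at $\theta_0=(1,0)^\top$ satisfies
\[
\liminf_{t\to\infty}t^{-1}\log\|\theta_t-\ts\|>0\quad\text{almost surely.}
\]
Hence $\mathcal E_t(\beta)\to\infty$. With any finite radius $r\ge1$, almost surely $\|\theta_t-\ts\|=r$ for infinitely many $t$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of step-size ranges]
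Take $\tau=4t_{\rm mix}$. The proof of \eqref{eq:KL} in \citep{kimlaber} produces the remainder $(5+20\tau_\beta)\beta(1+\beta)(b+2r)^2/w$. This exceeds the trivial bound $4r^2$ unless $\beta\le w/\tau$. Thus both \citep{kimlaber} and \citep{chen} are informative only when the contraction per step is $\mathcal O(w^2/\tau)$. Theorem~\ref{thm:const} raises this to order $w\sqrt\kappa/\tau$. For fixed $\kappa$, the time needed to forget the initial value is linear in $1/w$ instead of quadratic. Theorem~\ref{thm:lower}(b) is consistent with \eqref{eq:KL}. It shows that, for large $\beta$, the validity of that bound rests on the projection.
\end{remark}

\begin{remark}[Comparison of error terms]
For $\beta\lesssim w/\tau$ we have $F(\beta)=\mathcal O(\beta\tau\sigma^2/w)$. Relative to \eqref{eq:KL}, the factor $\log(1/\beta)$ disappears and $(b+2r)^2$ is replaced by $\sigma^2$. In particular, the iterates converge geometrically to $\ts$ when $\sigma=0$. In the new range $\kappa/\tau\lesssim\beta\le\bb$, the quadratic term of $F$ dominates. The proof of Theorem~\ref{thm:lower}(a) identifies this term as a squared bias.
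\end{remark}

\subsection{Finite-time Analysis under Decreasing Step-size}
A decreasing schedule eventually enters the stable range, whatever its initial value.

\begin{theorem}[Polynomial decay]\label{thm:poly}
Suppose that Assumptions~\ref{as:mix} and~\ref{as:gap} hold. Let $\beta_t=\beta_0/(t+1)^q$ with any $\beta_0>0$ and $q\in(0,1)$, and let $t_0=\min\{t:\beta_t\le\bb\}$. With or without projection, for all $t\ge2t_0$,
\[
\E\|\theta_t-\ts\|^2\le\Big(2E_0+\frac{\sigma^2}{w}\Big)\exp\Big(-\frac{w\beta_0t^{1-q}}4\Big)+F(2\beta_t),
\]
where $E_0=\min\{4r^2,\ (\|\theta_0-\ts\|+\sigma)^2\exp(4\sum_{k<t_0}\beta_k)\}$.
\end{theorem}

To reach the rate $1/T$ without knowing $w$, we use step decay \citep{ge} with stages of unequal length. Given a sample budget $T$ and any $\beta>0$, set
\begin{equation}\label{eq:sched}
\beta_t=\min\big\{\beta,\ 2^{\lfloor T/(t+1)\rfloor}/T\big\},\qquad 0\le t<T.
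\end{equation}

\begin{theorem}[A schedule without calibration]\label{thm:free}
Suppose that Assumptions~\ref{as:mix} and~\ref{as:gap} hold. Put $\beta_*=\min(\beta,\bb)$ and $\ell=\log_2(2/w)$. Let $r_0=\|\theta_0-\ts\|$ if $\beta\le\bb$, and $r_0=2r$ otherwise. If $\beta_*T\ge2^{13}\ell^2/w$, then the schedule \eqref{eq:sched} gives, for an absolute constant $C$,
\[
\E\|\theta_T-\ts\|^2\le2r_0^2\exp\Big\{-\frac{w\beta_*T}{8(\log_2T)^2}\Big\}+C\,\frac{\tau\sigma^2\ell^2}{w^2T}\Big(1+\frac{\tau\ell^2}{\kappa wT}\Big).
\]
\end{theorem}

\begin{proposition}[Minimax lower bound]\label{prop:minimax}
Let the constants be as in Theorem~\ref{thm:lower}, and let $T\ge\tau$. Every estimator $\hat\theta$ based on $T$ transitions satisfies $\sup_{\mathfrak M}\E\|\hat\theta-\ts\|^2\ge\tau\sigma^2/(72w^2T)$.
\end{proposition}

\begin{remark}[Choice of inputs]
The bound of Theorem~\ref{thm:free} is the same for all $\beta>\bb$, and the radius enters only the exponentially small term. One may take $\beta=1$ and $r=T$, which is admissible once $T\ge\max(\|\theta_0\|,\|\ts\|)$. Alternatively, one may take $\beta=T^{-1/2}$ and no projection, since $\beta\le\bb$ once $T\ge10^4\tau^2/\kappa$. Neither choice uses a problem constant. In both cases, after a polynomial burn-in, the leading term is within a factor $\mathcal O(\ell^2)$ of the minimax bound.
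\end{remark}

\section{Worst-Case Environments}\label{sec:env}
Two explicit families give the lower bounds. The constants are as in Theorem~\ref{thm:lower}, both chains start from stationarity, and $\rho=1-2/\tau\ge3/4$.

\subsection{A Two-State Environment}
There is one action, and the state is a sign $\varepsilon\in\{-1,1\}$. At each step the state is kept with probability $\rho$. Otherwise it is redrawn from the law $\mu_\chi$ on $\{-1,1\}$ with mean $\chi\in[-1/2,1/2]$. We take
\[
\gamma=\sqrt{1-\kappa},\qquad\phi\equiv\sqrt{w/\kappa},\qquad R(\varepsilon)=\sigma(1+\varepsilon)/\phi .
\]
This family gives the term of $F$ that is linear in $\beta$, and the minimax bound.

\subsection{A Four-State Environment}
The state is $s=(\varepsilon,\zeta)\in\{-1,1\}^2$, the actions are $\{-1,0,1\}$, and $\gamma=1/4$. Under any action, $\varepsilon$ keeps its sign with probability $(1+\rho)/2$. The new value of $\zeta$ is the action taken if that action is $\pm1$, and is $1$ otherwise. The behavioral policy is uniform on $\{-1,1\}$, and the reward is a constant $R\ge0$. With $\lambda=25w/\kappa\le1$ and a parameter $\eta\in[0,\sqrt\kappa/2]$, the features are
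\[
\phi(s,\pm1)=\tfrac15\big(\sqrt\lambda,\ \pm1\big)^\top,\qquad
\phi(s,0)=\tfrac15\big(4\sqrt\lambda\,(1-\kappa+\eta\varepsilon\zeta),\ \varepsilon\big)^\top .
\]
Informally, the perturbation $\eta\varepsilon\zeta$ has mean zero and uses up only $\eta^2$ of the margin. It nevertheless correlates the second coordinate of $\theta_t$ with the slowly changing sign $\varepsilon$. This correlation feeds back into the first coordinate with relative strength of order $\beta\tau\eta$. For $\eta\asymp\sqrt\kappa$, the feedback exceeds the margin $\kappa$ when $\beta\tau\gtrsim\sqrt\kappa$.

\section{Conclusion}
Under the covariance condition, the largest constant step-size for which implicit Q-learning is always stable has order $\sqrt\kappa/\tau$. Below it, the worst-case limiting error has order $(\sigma^2/w)(\beta\tau+\beta^2\tau^2/\kappa)$. The implicit update does not remove this threshold, but a decreasing schedule makes it unnecessary to know it. Our results locate the threshold only up to an absolute constant, and the worst case ranges over discount factors. We have not treated SARSA, where the sampling law changes with the iterate.

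\appendix
\section{Proof of Proposition~\ref{prop:energy}}
Write $\delta_t=\delta_t(\theta_t)$. The projection is non-expansive and fixes $\theta_t$ and $\ts$. Together with $\tilde\beta_t\le\beta_t$, this gives \eqref{eq:move} and
\[
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\tilde\beta_tx_t\delta_t+D_t^2 .
\]
For the implicit update, $\beta_t-\tilde\beta_t=\beta_t\tilde\beta_t\|\phi_t\|^2$, so $(\beta_t-\tilde\beta_t)|\delta_t|\le\beta_tD_t$. This inequality is trivial for the standard update. Hence $2\tilde\beta_tx_t\delta_t\le2\beta_tx_t\delta_t+2\beta_t|x_t|D_t$. Finally, $2x_t\delta_t=2x_t\xi_t+y_t^2-x_t^2-(y_t-x_t)^2$. \qed

\section{Proofs of the Upper Bounds}
\subsection{Preliminary Lemmas}
Assumptions~\ref{as:mix} and~\ref{as:gap} hold throughout. Rewards and features are bounded, so each $\theta_t$ is a bounded random variable and all expectations below are finite.

\begin{lemma}\label{lem:gap}
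For $\theta,\theta'\in\R^M$ and $\Delta=\theta-\theta'$,
\[
\gamma^2\,\E^\mu\{V_\theta(S_0)-V_{\theta'}(S_0)\}^2\le\|\Delta\|_\Sigma^2-\max\{w\|\Delta\|^2,\ \kappa\|\Delta\|_\Sigma^2\}.
\]
Moreover, $\bar f$ has exactly one root.
\end{lemma}
\begin{proof}
For each $s$, the function $u\mapsto V_{\theta'+u\Delta}(s)$ is a maximum of finitely many affine functions. At all but finitely many $u$, its derivative is $\phi(s,A_s^{\theta'+u\Delta})^\top\Delta$. By Jensen's inequality and Fubini's theorem, the left side is at most $\int_0^1\gamma^2\Delta^\top\Sigma^*(\theta'+u\Delta)\Delta\,du$. Assumption~\ref{as:gap} gives the first claim.

Put $x=\phi_0^\top\Delta$ and $y=\gamma\{V_\theta(S_1)-V_{\theta'}(S_1)\}$. Since $S_1\sim\mu$ under $\E^\mu$,
\[
2\Delta^\top\{\bar f(\theta)-\bar f(\theta')\}=\E^\mu\{2x(y-x)\}\le\E^\mu(y^2-x^2)\le-w\|\Delta\|^2 .
\]
The map $\bar f$ is $2$-Lipschitz, so $\theta\mapsto\theta+(w/8)\bar f(\theta)$ is a contraction and has a unique fixed point.
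\end{proof}

Set $c_k=\sqrt{d_k}$ for $k\ge1$ and $c_0=\tau-\sum_{k\ge1}c_k\ge1$. Then $\sum_{k\ge0}c_k=\tau$, and $d_k\le\sqrt{d_k}\le c_k$ for all $k\ge0$. For a bounded measurable function $g$ on $\cS$, possibly vector-valued, write $\mu g=\int g\,d\mu$ and define
\[
\G g=\sum_{k\ge0}(P^kg-\mu g),\qquad Hg=\frac1{2\tau}\sum_{k\ge0}c_k(P^kg+\mu g),\qquad K=PH .
\]
The series converge uniformly, and $\G g$ solves the Poisson equation $\G g-P\G g=g-\mu g$. Both $H$ and $K$ are Markov kernels that preserve $\mu$.

\begin{lemma}\label{lem:poisson}
For every $s\in\cS$, $\|\G g(s)\|\le2\tau\{(H\|g\|^2)(s)\}^{1/2}$.
\end{lemma}
\begin{proof}
The measure $|P^k(s,\cdot)-\mu|$ has mass at most $2d_k\le2c_k^2$ and is dominated by $P^k(s,\cdot)+\mu$. By the Cauchy--Schwarz inequality,
\[
\|P^kg(s)-\mu g\|\le\sqrt2\,c_k\{(P^k\|g\|^2)(s)+\mu\|g\|^2\}^{1/2}.
\]
Sum over $k$ and apply Cauchy--Schwarz with the weights $c_k$. The sum is at most $\sqrt{2\tau}\,\{2\tau(H\|g\|^2)(s)\}^{1/2}$.
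\end{proof}

Let $\cC$ be the class of measurable $p:\R^M\times\cS\to[0,\infty)$ such that, for each $s$, $p(0,s)=0$ and $\sqrt{p(\cdot,s)}$ is $1$-Lipschitz. The operators $P,H,K,\G$ and $\mu$ act on the second argument. By Minkowski's inequality, $\cC$ is closed under Markov kernels and under countable convex combinations. We write
\[
\av{p}_t=\E\,p(\Delta_t,S_t),\qquad e_t=\E\|\Delta_t\|^2,\qquad X_t^2=\E\|\Delta_t\|_\Sigma^2,\qquad B_t^2=\E D_t^2 .
\]
For any sequence $(z_t)$, we write $\partial z_t=z_t-z_{t+1}$.

\begin{lemma}\label{lem:decouple}
For $p\in\cC$ and $t\ge0$, we have $|\av{\G p}_t|\le\tau e_t$ and
\[
\big|\av{p}_t-\av{\mu p}_t-\partial\av{\G p}_t\big|\le4\tau B_t\av{Kp}_t^{1/2}+2\tau B_t^2 .
\]
\end{lemma}
\begin{proof}
Since $0\le p(\Delta,\cdot)\le\|\Delta\|^2$, we have $|\G p(\Delta,\cdot)|\le\sum_kd_k\|\Delta\|^2\le\tau\|\Delta\|^2$. This proves the first claim.

The variable $\Delta_t$ is $\cF_t$-measurable. The Poisson equation and the Markov property therefore give $\av p_t-\av{\mu p}_t=\av{\G p}_t-\E\,\G p(\Delta_t,S_{t+1})$. So the quantity inside the absolute value equals
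\[
\E\{\G p(\Delta_{t+1},S_{t+1})-\G p(\Delta_t,S_{t+1})\}.
\]
If $\|\Delta'-\Delta\|\le D$, then $|p(\Delta',\cdot)-p(\Delta,\cdot)|\le D\{2\sqrt{p(\Delta,\cdot)}+D\}$. Lemma~\ref{lem:poisson} and Minkowski's inequality give the deterministic bound
\[
|\G p(\Delta',s)-\G p(\Delta,s)|\le2\tau D\big\{2\sqrt{Hp(\Delta,s)}+D\big\}.
\]
Substitute $(\Delta,\Delta',s,D)=(\Delta_t,\Delta_{t+1},S_{t+1},D_t)$ and take expectations. The claim follows from Cauchy--Schwarz and $\E\,Hp(\Delta_t,S_{t+1})=\av{Kp}_t$.
\end{proof}

The two members of $\cC$ that arise from \eqref{eq:energy} are
\[
p_x(\Delta,s)=\E\{(\phi_0^\top\Delta)^2\mid S_0=s\},\qquad
p_y(\Delta,s)=\gamma^2\E[\{V_{\ts+\Delta}(S_1)-V_{\ts}(S_1)\}^2\mid S_0=s].
\]
They satisfy $\av{p_x}_t=\E x_t^2$ and $\av{p_y}_t=\E y_t^2$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:W}
W_t:=\av{\mu p_x}_t-\av{\mu p_y}_t\ge\max(we_t,\ \kappa X_t^2).
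\end{equation}
Lemma~\ref{lem:decouple} bounds the Markov error of $p$ in terms of $Kp$, which has a Markov error of its own. To close the argument, define
\[
p_*=\sum_{j\ge0}2^{-j-2}K^j(p_x+p_y),\qquad N_t^2=\av{p_*}_t .
\]

\begin{lemma}\label{lem:majorant}
We have $p_*\in\cC$, $p_x\le4p_*$ and $K(p_x+p_y)\le8p_*$. For all $t\ge0$,
\[
N_t^2\le2X_t^2+2\,\partial\av{\G p_*}_t+36\tau^2B_t^2 .
\]
\end{lemma}
\begin{proof}
The function $p_*$ is a convex combination of the functions $K^jp_x$ and $K^jp_y$, so it lies in $\cC$. The two pointwise bounds come from the terms $j=0$ and $j=1$. Shifting the index gives $Kp_*\le2p_*$. Since $K$ preserves $\mu$, we have $\mu p_*=(\mu p_x+\mu p_y)/2\le\|\Delta\|^2_\Sigma$. By Lemma~\ref{lem:decouple},
\[
N_t^2\le X_t^2+\partial\av{\G p_*}_t+4\sqrt2\,\tau B_tN_t+2\tau B_t^2 .
\]
Now use $4\sqrt2\,\tau B_tN_t\le N_t^2/2+16\tau^2B_t^2$ and $\tau\ge1$, and rearrange.
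\end{proof}

\begin{lemma}\label{lem:noise}
Let $n(s)=\E(\xi_0\phi_0\mid S_0=s)$ and $\psi_t=\E\{\Delta_t^\top\G n(S_t)\}$. Then
\[
|\psi_t|\le\tau(e_t+\sigma^2),\qquad \E(x_t\xi_t)\le\partial\psi_t+2\tau\sigma B_t .
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\E\|n(S_t)\|^2\le\sigma^2$ for all $t$. Letting $t\to\infty$ gives $\mu\|n\|^2\le\sigma^2$. Hence $\E(H\|n\|^2)(S_t)\le\sigma^2$, and Lemma~\ref{lem:poisson} gives $\E\|\G n(S_t)\|^2\le4\tau^2\sigma^2$ for all $t$. It follows that $|\psi_t|\le2\tau\sigma\sqrt{e_t}\le\tau(e_t+\sigma^2)$. Since $\mu n=\bar f(\ts)=0$, the Poisson equation gives
\[
\E(x_t\xi_t)=\E\{\Delta_t^\top n(S_t)\}=\partial\psi_t+\E\{(\Delta_{t+1}-\Delta_t)^\top\G n(S_{t+1})\}.
\]
The last term is at most $2\tau\sigma B_t$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:drift}
Suppose that $(\beta_t)_{t\ge t_0}$ is non-increasing and $\beta_{t_0}\le\bb$. The earlier step-sizes may be arbitrary. Then there are numbers $L_t$ such that, for all $t\ge t_0$,
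\begin{gather}
e_t\le L_t\le2e_t+5\beta_t\tau\sigma^2\le2e_t+F(\beta_t),\label{eq:sandwich}\\
L_{t+1}+\frac{\kappa\beta_t}8X_t^2\le\Big(1-\frac{w\beta_t}2\Big)L_t+\frac{w\beta_t}2F(\beta_t).\label{eq:drift}
\end{gather}
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $U_t^2=\E(y_t-x_t)^2$. Lemma~\ref{lem:majorant} gives $\av{Kp_x}_t^{1/2}+\av{Kp_y}_t^{1/2}\le4N_t$. Applying Lemma~\ref{lem:decouple} to $p_x$ and $p_y$, we get
\[
\E(y_t^2-x_t^2)\le-W_t+\partial\av{\G p_y-\G p_x}_t+16\tau B_tN_t+4\tau B_t^2 .
\]
Also $2\E(|x_t|D_t)\le4B_tN_t\le4\tau B_tN_t$. Take expectations in \eqref{eq:energy} and use Lemma~\ref{lem:noise}:
\begin{align*}
\frac{e_{t+1}-e_t}{\beta_t}\le{}&-W_t-U_t^2+2\,\partial\psi_t+\partial\av{\G p_y-\G p_x}_t\\
&+20\tau B_tN_t+4\tau B_t^2+4\tau\sigma B_t+B_t^2/\beta_t .
\end{align*}

\textbf{Step 2.} Young's inequality, Lemma~\ref{lem:majorant} and \eqref{eq:W} give
\[
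20\tau B_tN_t+4\tau B_t^2\le\frac\kappa8N_t^2+\frac{804\,\tau^2B_t^2}\kappa\le\frac{W_t}4+\frac\kappa4\,\partial\av{\G p_*}_t+\frac{809\,\tau^2B_t^2}{\kappa}.
\]
By \eqref{eq:move}, $B_t\le\beta_t(\sigma+U_t)$. Therefore
\[
\frac{809\,\tau^2B_t^2}\kappa+4\tau\sigma B_t+\frac{B_t^2}{\beta_t}\le\frac{1618\,\beta_t^2\tau^2}{\kappa}(\sigma^2+U_t^2)+\beta_t\tau(8\sigma^2+4U_t^2).
\]
Because $\beta_t\le\bb$, the coefficient of $U_t^2$ on the right is at most $0.1618+0.04<1$. These terms are absorbed by $-U_t^2$. Define
\[
h_t=2\tau\sigma^2+2\psi_t+\av{\G p_y-\G p_x}_t+\frac\kappa4\av{\G p_*}_t .
\]
We have shown that
\begin{equation}\label{eq:pre}
e_{t+1}+\beta_th_{t+1}\le e_t+\beta_th_t-\frac34\beta_tW_t+\beta_t\sigma^2\Big(8\beta_t\tau+\frac{1618\,\beta_t^2\tau^2}\kappa\Big).
\end{equation}

\textbf{Step 3.} Lemmas~\ref{lem:decouple} and~\ref{lem:noise} give $0\le h_t+5\tau e_t\le10\tau e_t+4\tau\sigma^2$. For $\beta\le\bb$ we have $5\tau\beta\le1/20$, and we set
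\[
\Lambda_t(\beta)=\frac{e_t+\beta h_t}{1-5\tau\beta}=e_t+\frac{\beta(h_t+5\tau e_t)}{1-5\tau\beta},\qquad L_t=\Lambda_t(\beta_t).
\]
The second expression shows that $\Lambda_t$ is non-decreasing in $\beta$ and that
\[
e_t\le L_t\le\tfrac{21}{19}e_t+5\beta_t\tau\sigma^2 .
\]
This proves \eqref{eq:sandwich}. Divide \eqref{eq:pre} by $1-5\tau\beta_t\in[19/20,1]$ and use $L_{t+1}\le\Lambda_{t+1}(\beta_t)$ and $W_t\ge0$:
\[
L_{t+1}\le L_t-\frac34\beta_tW_t+\beta_t\sigma^2\Big(9\beta_t\tau+\frac{1800\,\beta_t^2\tau^2}{\kappa}\Big).
\]
Finally, \eqref{eq:W}, the upper bound on $L_t$ and $w\le1$ give
\[
\frac34W_t\ge\frac\kappa8X_t^2+\frac58we_t\ge\frac\kappa8X_t^2+\frac w2L_t-3\beta_t\tau\sigma^2 .
\]
Since $\nu=wF/2$, the last two displays prove \eqref{eq:drift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}
Apply Lemma~\ref{lem:drift} with $t_0=0$. Iterating \eqref{eq:drift} and using \eqref{eq:sandwich},
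\[
e_t-F(\beta)\le L_t-F(\beta)\le(1-w\beta/2)^t\{L_0-F(\beta)\}\le2(1-w\beta/2)^te_0 .
\]
This is \eqref{eq:main}. Summing \eqref{eq:drift} over $t<T$ and using $L_t\ge0$ gives
\[
\frac{\kappa\beta}8\sum_{t<T}X_t^2\le2e_0+5\beta\tau\sigma^2+T\beta\,\nu(\beta).
\]
Convexity of $\|\cdot\|_\Sigma^2$ now gives \eqref{eq:avg}. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
For any step-size, \eqref{eq:move} gives $\sqrt{e_{k+1}}+\sigma\le(1+2\beta_k)(\sqrt{e_k}+\sigma)$. Also $e_k\le4r^2$. Hence $e_{t_0}\le E_0$. The case $t=0$ is then immediate, so let $t\ge1$ and $m=\lfloor t/2\rfloor\ge t_0$.

By \eqref{eq:drift}, $L_{k+1}\le\max\{L_k,F(\bb)\}$ for $k\ge t_0$. Since $F(\bb)\le\sigma^2/w$, \eqref{eq:sandwich} gives $L_m\le2E_0+\sigma^2/w$. For $k\ge m$, replace $F(\beta_k)$ in \eqref{eq:drift} by the larger value $F(\beta_m)$ and iterate:
\[
L_t\le L_m\exp\Big(-\frac w2\sum_{k=m}^{t-1}\beta_k\Big)+F(\beta_m).
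\]
The sum is at least $\beta_0t^{1-q}/2$, and $\beta_m\le2\beta_t$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
Extend the schedule by $\beta_t=\beta_{T-1}$ for $t\ge T$. It is non-increasing. Put
\[
J=\lfloor\log_2(\beta_*T)\rfloor,\qquad j_*=\lceil\log_2(2^{12}\ell^2/w)\rceil,\qquad T_j=\lfloor T/j\rfloor,\qquad F_j=F(2^j/T).
\]
The hypothesis on $T$ gives $j_*\le J$, and \eqref{eq:F} gives $F_j\le F_{j+1}\le4F_j$.

For $1\le j\le J$ and $T_{j+1}\le t<T_j$, we have $\beta_t=2^j/T\le\bb$. Since $T\ge100\cdot2^J\ge2j(j+1)$, this stage has at least $T/\{j(j+1)\}-1\ge T/\{2j(j+1)\}$ steps. Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:stage}
L_{T_j}\le\Gamma_jL_{T_{j+1}}+(1-\Gamma_j)F_j,\qquad
\Gamma_j:=\Big(1-\frac{w2^j}{2T}\Big)^{T_j-T_{j+1}}\le\exp\Big\{-\frac{w2^j}{4j(j+1)}\Big\}.
\end{equation}
We have $j_*+1\le13+\ell+2\log_2\ell\le16\ell$, and $2^j/\{j(j+1)\}$ is non-decreasing for $j\ge2$. Therefore $\Gamma_j\le e^{-4}\le1/8$ for $j_*\le j\le J$.

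We next show that $L_{T_{J+1}}\le2r_0^2+4F_J$. If $\beta>\bb$, this follows from \eqref{eq:sandwich} and $e_t\le4r^2$. If $\beta\le\bb$, Lemma~\ref{lem:drift} applies from time $0$ and gives $L_{T_{J+1}}\le2e_0+F(\beta)$. In this case $\beta\le2^{J+1}/T$, so $F(\beta)\le4F_J$.

Downward induction in \eqref{eq:stage}, using $\Gamma_j\le1/8$ and $F_{j+1}\le4F_j$, now gives
\[
L_{T_j}\le2r_0^2\,\Gamma_J+2F_j\qquad(j_*\le j\le J).
\]
For $j<j_*$, \eqref{eq:stage} gives $L_{T_j}\le\max(L_{T_{j+1}},F_{j_*})$. Since $T_1=T$ and $2^{j_*}\le2^{13}\ell^2/w$,
\[
e_T\le2r_0^2\,\Gamma_J+2F\Big(\frac{2^{13}\ell^2}{wT}\Big).
\]
The bounds $2^J\ge\beta_*T/2$ and $J+1\le\log_2T$ give $\Gamma_J\le\exp[-w\beta_*T/\{8(\log_2T)^2\}]$. Substituting \eqref{eq:F} completes the proof. \qed

\section{Proofs of the Lower Bounds}
\subsection{Preliminary Lemmas}
In both environments of Section~\ref{sec:env}, $d_k\le\rho^k$ for $k\ge1$. Hence
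\[
1+\sum_{k\ge1}\sqrt{d_k}\le\frac1{1-\sqrt\rho}\le\frac2{1-\rho}=\tau ,
\]
and Assumption~\ref{as:mix} holds.

\begin{lemma}\label{lem:two}
The two-state environment belongs to $\mathfrak M$. With $w_0=(1-\gamma)\phi^2\in(0,w]$, it has $\ts=\sigma(1+\chi)/w_0$ and $\delta_t(\theta)\phi=\sigma(\varepsilon_t-\chi)-w_0(\theta-\ts)$.
\end{lemma}
\begin{proof}
We have $\Sigma-\gamma^2\Sigma^*(\theta)=\kappa\Sigma=w$, and $w_0\le w$ because $1-\gamma\le\kappa$. Direct substitution gives $\delta_t(\theta)\phi=\sigma(1+\varepsilon_t)-w_0\theta$. The formulas follow, and $\E(\xi_t\phi)^2=\sigma^2(1-\chi^2)\le\sigma^2$.
\end{proof}

In the four-state environment, we represent $\theta=(\theta^{(1)},\theta^{(2)})^\top$ by $u=\sqrt\lambda\,\theta^{(1)}/5$ and $v=\theta^{(2)}/5$. Given $\cF_t$, the variables $A_t$ and $\varepsilon_{t+1}$ are independent signs with means $0$ and $\rho\varepsilon_t$.

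\begin{lemma}\label{lem:four}
The four-state environment satisfies Assumption~\ref{as:gap}. Let $\alpha=\beta/\{25+(1+\lambda)\beta\}\in(0,1)$. If $|v_t|\le u_t$, the unprojected implicit update is
\begin{equation}\label{eq:uv}
\begin{gathered}
u_{t+1}=u_t+\alpha\lambda\delta_t,\qquad v_{t+1}=v_t+\alpha A_t\delta_t,\\
\delta_t=R+(-\kappa+\eta\varepsilon_{t+1}A_t)u_t+(\varepsilon_{t+1}/4-A_t)v_t .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The stationary law is uniform and $\Sigma=\mathrm{diag}(\lambda,1)/25$, so $\|\theta\|_\Sigma^2=u^2+v^2$. We have
\[
\gamma\phi(s,\pm1)^\top\theta=(u\pm v)/4,\qquad Y:=\gamma\phi(s,0)^\top\theta=(1-\kappa+\eta\varepsilon\zeta)u+\varepsilon v/4 .
\]
Since $\eta^2\le\kappa/4$,
\[
\E^\mu Y^2=\{(1-\kappa)^2+\eta^2\}u^2+v^2/16\le(1-\kappa)u^2+v^2/16 .
\]
We claim that
\begin{equation}\label{eq:strong}
\gamma^2\,\E^\mu\max_a\{\phi(S_0,a)^\top\theta\}^2\le(1-\kappa)(u^2+v^2).
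\end{equation}
If $|v|\le|u|$, then $|Y|\ge|u|/2\ge|u\pm v|/4$. The left side then equals $\E^\mu Y^2$, and the claim holds. If $|v|>|u|$, the left side is at most
\[
\E^\mu Y^2+\frac{(|u|+|v|)^2}{16}\le u^2+\frac{v^2}{16}+\frac{u^2+v^2}8\le\frac{21}{32}(u^2+v^2).
\]
This proves \eqref{eq:strong}. Hence $\Sigma-\gamma^2\Sigma^*(\theta')\succeq\kappa\Sigma\succeq wI$ for every $\theta'$.

If $|v|\le u$, then $Y\ge u/2\ge(u\pm v)/4$, so action $0$ is greedy in every state. Since $S_{t+1}=(\varepsilon_{t+1},A_t)$ and $\tilde\beta_t=25\alpha$, the update takes the form \eqref{eq:uv}.
\end{proof}

Inequality \eqref{eq:strong} shows that this environment also satisfies the stronger covariance condition of \citep{chen}.

\subsection{Proof of Theorem~\ref{thm:lower}}
\noindent\textbf{Part (a).} The upper bound is Theorem~\ref{thm:const}. For the lower bounds, note that $\beta\le1/(100\tau)$.

\emph{Contraction rate and linear term.} Use the two-state environment with $\chi=0$. The effective step-size is a constant $\tilde\beta\in[\beta/1.01,\beta]$. With $a=\tilde\beta w_0\le\beta w$, Lemma~\ref{lem:two} gives
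\[
\Delta_{t+1}=(1-a)\Delta_t+\tilde\beta\sigma\varepsilon_t .
\]
If $\Delta_0=1$, then $\E\Delta_t^2\ge(\E\Delta_t)^2\ge(1-\beta w)^{2t}$. If $\Delta_0=0$, we use $\E(\varepsilon_i\varepsilon_j)=\rho^{|i-j|}$ and keep only the terms with $j\ge i$:
\begin{align*}
\lim_{t\to\infty}\E\Delta_t^2&=\tilde\beta^2\sigma^2\sum_{i,j\ge0}(1-a)^{i+j}\rho^{|i-j|}
\ge\frac{\tilde\beta^2\sigma^2}{\{1-(1-a)^2\}\{1-(1-a)\rho\}}\\
&\ge\frac{\tilde\beta^2\sigma^2}{2a\,(3/\tau)}\ge\frac{\beta\tau\sigma^2}{7w}.
\end{align*}

\emph{Quadratic term.} Fix $t$. Use the four-state environment with $R=\kappa u_*$ and $\eta=\sigma/u_*$, where $u_*>0$ is large enough that $\eta\le\sqrt\kappa/2$. At $(u,v)=(u_*,0)$, the TD error at time $j$ is $\sigma\varepsilon_{j+1}A_j$. Its product with $\phi_j$ has mean zero and norm at most $\sigma$. So this point is $\ts$, and the instance lies in $\mathfrak M$.

Start at $\theta_0=\ts$. By \eqref{eq:move}, $\|\Delta_j\|\le\sigma(1+2\beta)^j$ on every path, and this bound does not depend on $u_*$. We may therefore choose $u_*$ so large that $|v_j|\le u_j$ for all $j\le t$. Then \eqref{eq:uv} holds with
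\[
\delta_j=\sigma\varepsilon_{j+1}A_j+(-\kappa+\eta\varepsilon_{j+1}A_j)(u_j-u_*)+(\varepsilon_{j+1}/4-A_j)v_j .
\]
The means $\bar u_j=\E(u_j-u_*)$ and $\bar v_j=\E(\varepsilon_jv_j)$ start at zero and satisfy, for $j<t$,
\[
\bar u_{j+1}=(1-\alpha\lambda\kappa)\bar u_j+\frac{\alpha\lambda\rho}4\bar v_j,\qquad
\bar v_{j+1}=\rho(1-\alpha)\bar v_j+\alpha\sigma+\alpha\eta\,\bar u_j .
\]
All coefficients are non-negative. Hence $\bar u_t\ge\bar u_t^0\ge0$, where $\bar u^0$ solves the same system with $\eta=0$ and so does not depend on $u_*$. Since $\beta/26\le\alpha\le1/\tau$,
\[
\lim_{t\to\infty}\bar u_t^0=\frac{\rho\alpha\sigma}{4\kappa(1-\rho+\rho\alpha)}\ge\frac{\beta\tau\sigma}{416\,\kappa}.
\]
By Jensen's inequality, $\mathcal E_t(\beta)\ge25(\bar u^0_t)^2/\lambda=(\kappa/w)(\bar u_t^0)^2$ for every $t$. The two environments together give
\[
\liminf_{t\to\infty}\mathcal E_t(\beta)\ge\frac{\sigma^2}{w}\max\Big(\frac{\beta\tau}7,\ \frac{\beta^2\tau^2}{416^2\kappa}\Big)\ge cF(\beta).
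\]

\medskip
\noindent\textbf{Part (b).} Use the four-state environment with $R=0$ and $\eta=\sqrt\kappa/2\le1/2000$. Then $\ts=0$ and $\xi_t=0$, so the instance lies in $\mathfrak M$. It does not depend on $\beta$. Put $z_t=v_t/u_t$ and $g_t=\delta_t/u_t$.

\emph{An invariant cone.} We show by induction that $u_t>0$ and $|z_t|\le4\eta$. This holds at $t=0$. If it holds at $t$, then \eqref{eq:uv} applies. Since $\kappa\le\eta$, we get $|g_t|\le\kappa+\eta+5\eta\le7\eta$. Moreover,
\begin{equation}\label{eq:cone}
\frac{u_{t+1}}{u_t}=1+\alpha\lambda g_t,\qquad
\frac{v_{t+1}}{u_t}=\Big\{1-\alpha\Big(1-\frac{\varepsilon_{t+1}A_t}4\Big)\Big\}z_t+\alpha(\eta\varepsilon_{t+1}-\kappa A_t).
\end{equation}
The first ratio is at least $1-\alpha/4>0$. Since $\alpha\le1$, the coefficient of $z_t$ has modulus at most $1-3\alpha/4$. So the second ratio has modulus at most $4\eta(1-3\alpha/4)+2\alpha\eta=4\eta(1-\alpha/4)$. This completes the induction.

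\emph{Correlation with the slow sign.} We have $z_{t+1}=v_{t+1}/u_t-\alpha\lambda g_tz_{t+1}$, and the last term has modulus at most $28\alpha\eta^2\le\alpha\eta/2$. Let $m_t=\varepsilon_tz_t$. By \eqref{eq:cone} and \eqref{eq:uv},
\[
\E(m_{t+1}\mid\cF_t)\ge\rho(1-\alpha)m_t+\frac{\alpha\eta}2,\qquad
\E(g_t\mid\cF_t)=-4\eta^2+\frac\rho4m_t .
\]
Both $m_t$ and $g_t$ are bounded. Averaging the first inequality over time and using the strong law for bounded martingale differences, we obtain almost surely
\[
\liminf_{t\to\infty}\frac1t\sum_{j<t}m_j\ge\frac{\alpha\eta}{2\{1-\rho(1-\alpha)\}}\ge\frac\eta2\cdot\frac{\alpha}{2/\tau+\alpha}.
\]
Since $\beta\ge2\cdot10^5\eta/\tau$ and $\tau\ge8$, we have $\alpha\ge\min(\beta/50,1/4)\ge4000\eta/\tau$. Thus $\alpha/(2/\tau+\alpha)\ge2000\eta/(1+2000\eta)\ge1000\eta$, and the lower limit above is at least $500\eta^2$.

\emph{Growth.} The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\log(u_{t+1}/u_t)\ge\alpha\lambda(g_t-49\eta^2)$. A second use of the strong law gives, almost surely,
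\[
\liminf_{t\to\infty}\frac{\log u_t}t\ge\alpha\lambda\eta^2\Big(-4+\frac{3}{16}\cdot500-49\Big)\ge40\,\alpha\lambda\eta^2>0 .
\]
Since $\|\theta_t\|\ge u_t$, this proves the almost sure claim. Fatou's lemma then gives $\mathcal E_t(\beta)\to\infty$.

\emph{Projection.} With $R=0$ the update is positively homogeneous, and $\Pi_r$ only rescales its argument. So each projected iterate is a positive multiple of the unprojected one, and the multiple changes only when the projection is active. If this happened only finitely often, the projected iterates would be unbounded, which is impossible. Hence $\|\theta_t\|=r$ infinitely often, almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}
We apply Le Cam's two-point method to the two-state environments with means $\pm\chi$, where $\chi^2=\tau/(18T)$. They have the same features, discount factor and reward function. By Lemma~\ref{lem:two}, their targets differ by at least $2\sigma\chi/w$. The Kullback--Leibler divergence between $\mu_\chi$ and $\mu_{-\chi}$ is $\chi\log\{(1+\chi)/(1-\chi)\}\le3\chi^2$. By the chain rule and joint convexity, the divergence between the two laws of $(S_0,\dots,S_T)$ is at most
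\[
3\chi^2\{1+T(1-\rho)\}\le9T\chi^2/\tau=1/2 .
\]
Pinsker's inequality bounds their total variation distance by $1/2$. Under at least one of the two laws, any estimator therefore errs by at least $\sigma\chi/w$ with probability at least $1/4$. Its mean-square error under that law is at least $\sigma^2\chi^2/(4w^2)=\tau\sigma^2/(72w^2T)$. \qed

\end{document}
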